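# Exact Moments Accounting for Randomized-Scale Laplace DP-SGD: The Flat Gradient Is the Worst Case under $\ell_2$ Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

The PLRV mechanism of Yang et al. (CCS 2025) perturbs $\ell_2$-clipped gradients with Laplace noise whose scale is random and shared by all $n$ coordinates. Its published accountant adds up coordinatewise moments over a majorization set. We replace that accountant by the exact one. For every distribution of the scale, every dimension, every sampling rate, every number of adaptive steps and every real moment order, the worst-case gradient is the flat vector $(C/\sqrt n,\dots,C/\sqrt n)$. We prove this by showing that a family of divergences, which generates all Rényi orders above one, is Schur-concave in the squared gradient coordinates.

The exact value also corrects the published formula, which grows like $\log n$ and is not in general an upper bound. The true log moment is bounded in $n$ for a fixed scale and has order $n\log n$ for a Gamma-distributed inverse scale. We further identify the sharp dimension-free accountant and give dimension-free $(\epsilon,\delta)$ guarantees for every scale distribution.

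## 1 Introduction

Gradients computed during training can expose individual records. Differentially private stochastic gradient descent (DP-SGD) [3] limits this exposure by sampling a batch, clipping each gradient to $\ell_2$ norm $C$, and adding noise. Gaussian noise is rotation invariant, so its moments accountant reduces to a one-dimensional integral [5].

**Motivation.** Yang et al. [1] proposed Laplace noise with a random scale, called PLRV noise, as a more flexible alternative. For this noise the direction of the gradient matters, and an accountant must maximize over a Euclidean ball. The main theorem of [1] treats the coordinates separately and majorizes them by a vector outside the ball. The follow-up Lap2 [2] uses the same formula for a fixed scale. Other analyses of Laplace noise give valid bounds but do not solve the maximization (Table 1).

*Table 1: Moments accountants for subsampled Laplace-type noise under $\ell_2$ clipping.*

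| Accountant | Always an upper bound | Random scale | Exact |
|---|---|---|---|
| Majorization set [1, 2] | no (Section 6) | yes | no |
| Reduction to $\ell_1$ sensitivity [10] | yes | treated as public | no |
| Concentrated DP [7, 8] | yes | treated as public | no |
| This paper | yes | yes | yes, at all real orders |

**The Flat-Gradient Approach.** We apply majorization to the *squares* of the coordinates, and to the divergence of the whole output. With a fixed scale and an integer order, this divergence is a finite sum of products of one-dimensional terms. A hidden random scale destroys the product structure. We handle it with a differential identity for integrals of functions of $\|z\|_1$ and $\|z-g\|_1$. Our contributions are as follows.

1. We determine the exact moments accountant of PLRV DP-SGD, with no assumption on the scale distribution (Theorems 4.3 and 4.4).
2. We show that it increases with $n$ to an explicit Gaussian limit, and derive two-sided $(\epsilon,\delta)$ bounds (Theorems 5.2 and 5.4).
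3. We show that the formula of [1] can be too large or too small by unbounded factors (Proposition 6.1).

## 2 Preliminaries

### 2.1 Differential Privacy

All pairs $(P,Q)$ of distributions below are mutually absolutely continuous. With $L=dP/dQ$, define
$$H_v(P\|Q)=\mathbb E_Q(L-v)_+,\qquad A_\lambda(P\|Q)=\mathbb E_Q L^{\lambda+1}\qquad(v,\lambda>0).$$
Infinite values are allowed. The Rényi divergence of order $\lambda+1$ is $\lambda^{-1}\log A_\lambda$. The *profile* of the pair is $\epsilon\mapsto H_{e^\epsilon}(P\|Q)$, for $\epsilon\in\mathbb R$.

As in the proofs of [1], datasets $d,d'$ are adjacent if one is obtained from the other by adding a record. A mechanism is $(\epsilon,\delta)$-DP if its output laws on adjacent datasets satisfy $H_{e^\epsilon}\le\delta$ in both orders.

### 2.2 Deep Learning with PLRV Noise

**Definition 2.1 (PLRV Noise [1]).** A *seed* is a probability measure $\nu$ on $(0,\infty)$. Draw an inverse scale $u\sim\nu$, and then draw $z\in\mathbb R^n$ with independent $\mathrm{Lap}(1/u)$ coordinates. The density of $z$ is $\phi(\|z\|_1)$, where
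$$\phi(x)=\int (u/2)^n e^{-ux}\,\nu(du).$$

A point mass at $1/b$ gives ordinary Laplace noise of scale $b$. The Gamma seed with shape $k$ and scale $\theta$, which [1] adopts, gives $\phi(x)\propto(1+\theta x)^{-(n+k)}$.

In each of $T$ steps, DP-SGD samples every record independently with probability $\zeta\in(0,1]$. It releases the sum of the sampled gradients plus fresh PLRV noise, and keeps the batch and the scale hidden. A gradient is any function of its record and the earlier outputs with $\ell_2$ norm at most $C$.

Let $\alpha_{n,T}(\lambda)$ and $\delta_{n,T}(\epsilon)$ be the suprema of $\log A_\lambda$ and $H_{e^\epsilon}$ between the laws of the transcripts. The suprema range over all gradient rules and all ordered pairs of adjacent datasets. Write $\alpha_n=\alpha_{n,1}$.

We denote the law of $z+g$ by $P_g$, and put
$$P_g^\zeta=(1-\zeta)P_0+\zeta P_g,\qquad g^*=\frac C{\sqrt n}(1,\dots,1).$$
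For integer $\lambda$, let $\pi_\eta=\binom{\lambda+1}{\eta}(1-\zeta)^{\lambda+1-\eta}\zeta^\eta$. Direct integration gives the Laplace moment [4]
$$F(x,\eta)=\int_{\mathbb R}\tfrac12e^{-|z|}e^{\eta(|z|-|z-x|)}dz=\frac{\eta e^{(\eta-1)x}+(\eta-1)e^{-\eta x}}{2\eta-1}$$
for $x\ge0$ and real $\eta\ne\frac12$. As $x\downarrow0$,
$$F(x,\eta)=1+\tfrac12\eta(\eta-1)x^2+O(x^3).\tag{1}$$

## 3 Problem Statement

### 3.1 The Accounting Problem

Our goal is to determine $\alpha_{n,T}(\lambda)$. For integer $\lambda$, the multivariate PLRV theorem of [1, Section 4.2] states the one-step bound
$$B_n(\lambda)=\sum_{i=1}^n\log\sum_{\eta=0}^{\lambda+1}\pi_\eta\,\mathbb E_uF(ux_i,\eta),\qquad x_i=C(\sqrt i-\sqrt{i-1}).\tag{2}$$
Its fixed-scale case is also Theorem III.7 of [2].

### 3.2 Drawbacks of Coordinatewise Accounting

First, $\sum_i x_i^2\sim\frac14C^2\log n$. Formula (2) therefore charges for a vector much longer than any clipped gradient.

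Second, the majorization argument behind (2) bounds the *sum of the coordinatewise log moments*. That sum would be the joint log moment if every coordinate had its own batch and its own scale. In the mechanism both are shared, and the joint log moment can be far larger.

## 4 Methodology

### 4.1 An Order Suited to Moments Accounting

The usual route to exact accounting is a pair that dominates every $H_v$ [13]. The flat gradient does not give such a pair. Take $u=1$, $n=2$ and $C\to0$. Dominated convergence gives
$$H_1(P_g\|P_0)=\tfrac12\,\mathbb E\Big|\sum_i g_i\operatorname{sgn}z_i\Big|+o(C).$$
The leading term is $C/2$ for $g=(C,0)$, but only $C/(2\sqrt2)$ for $g^*$. We therefore use a weaker order, based on averages of $H_v$.

**Definition 4.1 (Integrated Order).** For $c>0$, let
$$f_c(t)=\int_0^\infty(t-v)_+\frac{(v-c)_+}{v^2}\,dv=\begin{cases}(t+c)\log(t/c)-2(t-c),&t\ge c,\\0,&t<c,\end{cases}$$
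and
$$D_c(P\|Q)=\mathbb E_Qf_c(L)=\int_c^\infty\frac{v-c}{v^2}\,H_v(P\|Q)\,dv.\tag{3}$$
Write $(P,Q)\preceq(P',Q')$ if $D_c(P\|Q)\le D_c(P'\|Q')$ for all $c>0$.

The function $f_c$ is nonnegative, nondecreasing, convex and $C^2$, with $t^2f_c''(t)=(t-c)_+$. Like $H_v$ and $A_\lambda$, the quantity $D_c$ is therefore jointly convex and cannot increase under post-processing. The next lemma is proved in Appendix A.

**Lemma 4.2 (Properties of the Order).** For a pair $(P,Q)$, put $P^\zeta=(1-\zeta)Q+\zeta P$.

- **(a) Moments.** If $(P,Q)\preceq(P',Q')$, then $A_\lambda(P\|Q)\le A_\lambda(P'\|Q')$ for all $\lambda>0$.
- **(b) Subsampling.** If $(P,Q)\preceq(P',Q')$, then $(P^\zeta,Q)\preceq(P'^\zeta,Q')$.
- **(c) Composition.** Suppose that, for every history, the conditional pair of step $t$ is $\preceq(P_t,Q_t)$. Then the pair of transcript laws is $\preceq(\bigotimes_tP_t,\bigotimes_tQ_t)$.
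- **(d) Direction.** If $H_v(P\|Q)=H_v(Q\|P)$ for all $v$, then $(Q,P^\zeta)\preceq(P^\zeta,Q)$.

### 4.2 Majorization of the Squared Coordinates

A function $\Phi$ on $[0,\infty)^n$ is *Schur-concave* if $\Phi(v)\ge\Phi(v')$ whenever $v'$ majorizes $v$. Among vectors with a given sum, such a function is largest at the constant vector.

We use the Schur–Ostrowski criterion [17, Chapter 3.A]. If $\Phi$ is symmetric, continuous, and $C^1$ in the interior, it is Schur-concave provided that $\partial_1\Phi\ge\partial_2\Phi$ at interior points with $v_1<v_2$.

The central step is the following theorem, proved in Appendix B.

**Theorem 4.3 (Schur-Concavity).** For every seed, every $n$ and every $c>0$, the divergence $D_c(P_g\|P_0)$ is a coordinatewise nondecreasing, Schur-concave function of $(g_1^2,\dots,g_n^2)$. In particular,
$$\|g\|_2\le C\quad\Longrightarrow\quad(P_g,P_0)\preceq(P_{g^*},P_0).$$

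Combining it with Lemma 4.2 gives our main result (proof in Appendix C.1).

**Theorem 4.4 (Exact Multivariate PLRV Accountant).** Fix any seed, any $n,T\ge1$ and any $\zeta\in(0,1]$. The transcript laws on adjacent datasets, in either order, form a pair that is
$$\preceq\big((P_{g^*}^\zeta)^{\otimes T},\,P_0^{\otimes T}\big),$$
and this last pair is attained. Consequently, for every real $\lambda>0$,
$$\boxed{\;\alpha_{n,T}(\lambda)=T\log\int_{\mathbb R^n}\phi(\|z\|_1)\left(1-\zeta+\zeta\,\frac{\phi(\|z-g^*\|_1)}{\phi(\|z\|_1)}\right)^{\lambda+1}dz.\;}\tag{4}$$

Because (4) is an equality, no valid moments accountant for this mechanism is smaller at any choice of parameters.

## 5 The Accounting Framework

### 5.1 Finite Models

Put $\gamma=C/\sqrt n$. Suppose $i$ coordinates of $z$ lie below $0$, $j$ lie above $\gamma$, and $l$ lie in $[0,\gamma]$. Let $r$ be the total distance of the first two groups from $[0,\gamma]$, and let $t$ be the sum of the third group. Then
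$$\|z\|_1=r+j\gamma+t,\qquad\|z-g^*\|_1=r+(n-j)\gamma-t.$$
Thus the integral in (4) is a sum of $O(n^2)$ integrals in at most two variables. Integer orders also admit the following expressions (proof in Appendix C.1).

**Corollary 5.1 (Closed Forms).** For integer $\lambda\ge1$, Laplace noise of fixed scale $b$ has
$$\alpha_n(\lambda)=\log\sum_{\eta=0}^{\lambda+1}\pi_\eta\,F\!\Big(\frac{C}{b\sqrt n},\eta\Big)^{n}.\tag{5}$$
For every seed, $\alpha_n(\lambda)\le\log\sum_\eta\pi_\eta\,\mathbb E_u\big[F(u\gamma,\eta)^n\big]$.

Formula (5) has $\lambda+2$ terms, whatever the model size.

### 5.2 Large Models

Let $\mathcal G_\mu$ be the subsampled Gaussian pair $\big((1-\zeta)\mathcal N(0,1)+\zeta\mathcal N(\mu,1),\ \mathcal N(0,1)\big)$, and let $\alpha^G(\lambda;\mu)$ be its value of $\log A_\lambda$. This is the one-step accountant of Gaussian DP-SGD with noise multiplier $1/\mu$ [5]. The next two statements are proved in Appendix C.2.

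**Theorem 5.2 (Sharp Dimension-Free Accountant).** For every seed and every real $\lambda>0$, the sequence $\alpha_n(\lambda)$ is nondecreasing in $n$, with limit
$$\alpha_\infty(\lambda)=\log\mathbb E_u\exp\alpha^G(\lambda;Cu).$$
The limit is finite if and only if $\mathbb E_u\exp\big(\tfrac12\lambda(\lambda+1)C^2u^2\big)<\infty$.

The seed in [1] is tuned against the distortion $\mathbb E|z_i|=\mathbb E[1/u]$. For moments in the large-model limit, this optimization can now be solved.

**Corollary 5.3 (Optimal Seed).** Let $\lambda\ge1$ be an integer. Among seeds with distortion $b$, the point mass at $1/b$ is the unique minimizer of $\alpha_\infty(\lambda)$. Gaussian noise with standard deviation $b$ attains the same value with the smaller distortion $\sqrt{2/\pi}\,b$.

### 5.3 Conversion to $(\epsilon,\delta)$-DP

For Gamma seeds, $\alpha_\infty(\lambda)=\infty$ at every order. The integrated order still gives a dimension-free guarantee. For a profile $\delta$, define its log-concave envelope
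$$\widehat\delta(\epsilon)=\inf_{\lambda>0}\ \sup_{x\in\mathbb R}\ e^{\lambda(x-\epsilon)}\delta(x).$$
Let $\delta^*$ be the profile of the flat pair in Theorem 4.4. For $\mathbf u\sim\nu^{\otimes T}$, let $\delta^G_{\mathbf u}$ be the profile of $\bigotimes_t\mathcal G_{Cu_t}$. The following is proved in Appendix C.3.

**Theorem 5.4 (Two-Sided Privacy Bounds).** For every seed and all $n,T,\zeta,\epsilon$,
$$\delta^*(\epsilon)\le\delta_{n,T}(\epsilon)\le\frac{e^2}2\,\widehat{\delta^*}(\epsilon),\tag{6}$$
$$\mathbb E\,\delta^G_{\mathbf u}(\epsilon)\le\sup_n\delta_{n,T}(\epsilon)\le\frac{e^2}2\,\mathbb E\,\widehat{\delta^G_{\mathbf u}}(\epsilon).\tag{7}$$
The right side of (7) tends to $0$ as $\epsilon\to\infty$. If $\zeta=1$, then $\widehat{\delta^G_{\mathbf u}}=\delta^G_{\mathbf u}$, so (7) is tight up to the factor $e^2/2$.

## 6 Evaluation

We compare the exact accountant with (2) analytically (proof in Appendix C.4).

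**Proposition 6.1 (Error of Coordinatewise Accounting).** Let $\lambda$ be a positive integer. In (b) and (c), all parameters other than $n$ are fixed.

- **(a)** For every fixed scale, $n\ge2$ and $\zeta\in(0,1)$, we have $\alpha_n(\lambda)>B_n(\lambda)$ for all sufficiently large $\lambda$.
- **(b)** If $\mathbb E e^{\lambda Cu}<\infty$, then $B_n(\lambda)=\frac18\lambda(\lambda+1)\zeta^2C^2\,\mathbb E[u^2]\log n+O(1)$.
- **(c)** For a Gamma seed with $k\ge1$, we have $\alpha_n(\lambda)=\frac\lambda2n\log n+O(n)$. More precisely,
$$\lambda(n+k)\log\frac{\theta C\sqrt n}2-n\log2+(\lambda+1)\log\zeta\ \le\ \alpha_n(\lambda)\ \le\ \lambda(n+k)\log(1+\theta C\sqrt n).$$

**Fixed Scale.** By (b) and Theorem 5.2, $B_n/\alpha_n\to\infty$ as $n\to\infty$. By (a), however, $B_n$ is not a valid bound. Table 2 shows that it can fail already at $\lambda=1$, where $\alpha_n(1)=\log\big(1+\zeta^2(F(\gamma/b,2)^n-1)\big)$.

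The table also lists two valid baselines. The $\ell_1$ reduction replaces $F(\gamma/b,2)^n$ by $F(n\gamma/b,2)$. The optimal concentrated-DP bound for Laplace noise [8] replaces it by $\exp\big(2n(\gamma/b+e^{-\gamma/b}-1)\big)$.

*Table 2: One-step log moments for $\lambda=1$, $\zeta=0.01$ and $C/b=4$.*

| $n$ | Formula (2) | **Exact, (5)** | $\ell_1$ reduction | Concentrated DP |
|---|---|---|---|---|
| 4 | $<0.0041$ | **0.057** | 0.181 | 0.631 |
| 16 | $<0.0051$ | **1.10** | 6.39 | 2.64 |

**Gamma Seeds.** Suppose $k\ge1$ and $\lambda C\theta<1$, as in [1]. Then (b) and (c) show that (2) understates the log moment by a factor of order $n$. The lower bound in (c) comes from rare draws of a very small noise scale. For these seeds and large $n$, the guarantee should be computed from (7) rather than from moments.

## 7 Related Work

**Laplace Noise under $\ell_2$ Sensitivity.** Randomizing the Laplace scale goes back to R²DP [18]. The multivariate mechanism, and the idea of analyzing it by majorization, are from [1, 2]. Andersson et al. [9] calibrate fixed-scale Laplace noise to $\ell_2$ sensitivity. At integer orders, the inequality $\alpha_n\le\alpha_\infty$ already follows from the conversion of pure DP to concentrated DP [7], the binomial expansion [5, 6] and joint convexity. Harrison and Manurangsi [8] sharpen that conversion for Laplace noise. Worst-case shifts for fixed-scale noise are known under $\ell_1$ and $\ell_\infty$ constraints [10, 11]. We know of no earlier solution over the $\ell_2$ ball for a hidden random scale.

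**Privacy Accounting.** Lemma 4.2 parallels the theory of dominating pairs [13] and uses the subsampling identities of [12, 13]. Mironov, Talwar and Zhang [5] proved the Rényi version of its part (d). Gaussian limits of privacy losses are standard [19]. Zhang [20] studies a different majorization problem, for Gaussian noise with randomized clipping.

**Comparison Inequalities.** Theorem 4.3 is modeled on Eaton's theorem [14], which gives Schur-concavity in the squared weights for suitable expectations of Rademacher sums. The passage from generalized moments to a log-concave envelope in Theorem 5.4 adapts the method of Pinelis [15] and Bentkus [16].

## 8 Conclusion

The flat gradient maximizes every moment $A_\lambda$ of PLRV DP-SGD, for all seeds and under subsampling and adaptive composition. This determines the moments accountant and corrects the formula of [1, 2]. We do not determine the exact worst-case $(\epsilon,\delta)$ curve, for which Section 4.1 shows that other gradients can be extremal.

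## A Proof of Lemma 4.2

**(a)** We have $\int_0^\infty(t-v)_+v^{\lambda-1}dv=t^{\lambda+1}/(\lambda(\lambda+1))$. Applying this once, and then again in (3), Tonelli's theorem gives
$$A_\lambda=\lambda(\lambda+1)\int_0^\infty H_v\,v^{\lambda-1}dv=\lambda^2(\lambda+1)^2\int_0^\infty D_c\,c^{\lambda-1}dc.\tag{8}$$

**(b)** We may assume $\rho=1-\zeta>0$. Let $\tilde f(t)=f_c(\rho+\zeta t)$ for $t\ge0$. With $y=\rho+\zeta t$,
$$m(t):=t^2\tilde f''(t)=(1-\rho/y)^2(y-c)_+.$$
For $y>\max(\rho,c)$, the second derivative of this expression in $y$ is
$$2\rho\,y^{-4}\big[\rho(y-c)+2c(y-\rho)\big]\ge0.$$
If $c>\rho$, the expression vanishes up to $y=c$, where its slope jumps upward. Hence $m$ is convex. Also $m(t)=O(t^2)$ at $0$, so $m(t)=\int(t-c')_+\,\omega(dc')$ for a nonnegative measure $\omega$ on $(0,\infty)$. Taylor's formula now gives
$$\tilde f(t)=\tilde f(0)+\tilde f'(0)\,t+\int f_{c'}(t)\,\omega(dc').$$
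Since $\mathbb E_QL=1$, we obtain
$$D_c(P^\zeta\|Q)=\tilde f(0)+\tilde f'(0)+\int D_{c'}(P\|Q)\,\omega(dc'),$$
which is monotone under $\preceq$.

**(c)** Work under the second transcript law, and let $L_t$ be the conditional likelihood ratio of step $t$. Let $L_1',\dots,L_T'$ be independent of each other and of the transcript, with $L_t'$ distributed as $dP_t/dQ_t$ under $Q_t$.

Condition on the history before step $t$ and on $L_{t+1}',\dots,L_T'$. This fixes $s=L_1\cdots L_{t-1}L_{t+1}'\cdots L_T'$. Since $f_c(s\ell)=sf_{c/s}(\ell)$, the conditional expectation of $f_c(sL_t)$ is at most that of $f_c(sL_t')$. Making this replacement for $t=T,\dots,1$ proves the claim.

**(d)** Let $\Delta(v)=H_v(P^\zeta\|Q)-H_v(Q\|P^\zeta)$. We first show that $\Delta(v)\ge0$ for $v\ge1$. Put $\beta=1-v(1-\zeta)\le\zeta$. If $\beta\le0$, then $H_v(Q\|P^\zeta)=0$. Otherwise, by symmetry and because $H_v$ is nonincreasing in $v$,
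$$H_v(Q\|P^\zeta)=\beta H_{1+(v-1)/\beta}(Q\|P)\le\zeta H_{1+(v-1)/\zeta}(P\|Q)=H_v(P^\zeta\|Q).$$

Every pair satisfies $H_v(P\|Q)=1-v+vH_{1/v}(Q\|P)$, so $\Delta(v)=-v\Delta(1/v)$. We may assume $D_c(P^\zeta\|Q)<\infty$. The preceding inequality and (3) then make $D_c(Q\|P^\zeta)$ finite too. Substituting $v\mapsto1/v$ on $(0,1)$ in (3) gives
$$D_c(P^\zeta\|Q)-D_c(Q\|P^\zeta)=\int_1^\infty\frac{(v-c)_+-(1-cv)_+}{v^2}\,\Delta(v)\,dv.$$
This is nonnegative because $v-c\ge1-cv$ for $v\ge1$. ∎

## B Proof of Theorem 4.3

In B.1–B.3, $\nu$ is a nonzero finite measure supported in some $[u_0,u_1]\subset(0,\infty)$. Its total mass plays no role. Section B.4 removes the support restriction.

Put $\psi=-\phi'$ and $h=\psi/\phi$. Both $\phi$ and $\psi$ are positive mixtures of decreasing exponentials. They are therefore smooth, positive, strictly decreasing and log-convex on $\mathbb R$. In particular, $h$ is nonincreasing.

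### B.1 A Differential Identity

We use the coordinates $(x,y)$ and $(s,w)$ interchangeably, where $x=s+w$ and $y=s-w$. Subscripts denote partial derivatives, and
$$\partial_s=\partial_x+\partial_y,\qquad\partial_w=\partial_x-\partial_y.$$
Arguments of two-variable functions are always written in the coordinates $(s,w)$. Define
$$G=\phi(x)f_c\!\Big(\frac{\phi(y)}{\phi(x)}\Big)+\phi(y)f_c\!\Big(\frac{\phi(x)}{\phi(y)}\Big).$$
Differentiating twice and using $t^2f_c''(t)=(t-c)_+$ gives
$$G_{ww}-G_{ss}=-4G_{xy}=4W,\tag{9}$$
where
$$W=h(x)h(y)V\ge0,\qquad V=(\phi(y)-c\phi(x))_++(\phi(x)-c\phi(y))_+.$$

The function $G$ is $C^2$, and $W$ is locally Lipschitz. Moreover $|\phi^{(j)}|\le u_1^j\phi$ and $|\log(\phi(y)/\phi(x))|\le2u_1|w|$. Hence $G$, its derivatives up to order two, $W$, and the almost-everywhere first derivatives of $W$ are all $O(e^{-u_0s})$ as $s\to\infty$, uniformly for bounded $w$. This justifies the differentiations, changes of order and integrations by parts below.

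For $a\ge0$, define the positive operators
$$S_aK(s,w)=\int_0^\infty\!\big[K(s+a+r,w+a)+K(s+a+r,w-a)\big]dr+\int_{-a}^aK(s+a,w+t)\,dt,$$
$$R_aK(s,w)=\int_0^\infty\!\!\int_{-a}^aK(s+a+r,w+t)\,dt\,dr.$$
They are convolutions, so they all commute. Splitting the real line at $0$ and $2a$ shows that
$$S_aK(s,w)=\int_{\mathbb R}K\Big(s+\frac{|z|+|z-2a|}2,\ w+\frac{|z|-|z-2a|}2\Big)dz.$$

By sign symmetry we may take $g_i=2a_i\ge0$. The map $z\mapsto g-z$ exchanges $\|z\|_1$ and $\|z-g\|_1$, so the two terms of $G$ have equal integrals. Therefore
$$J(a_1,\dots,a_n):=2D_c(P_g\|P_0)=S_{a_1}\cdots S_{a_n}G\,(0,0).$$

Now differentiate $S_aG$ in $a$. In the first integral, the $G_s$ terms integrate to $-G(s+a,w+a)-G(s+a,w-a)$. This cancels the endpoint terms of the second integral and leaves
$$\partial_aS_aG=\int_0^\infty\!\big[G_w(s+a+r,w+a)-G_w(s+a+r,w-a)\big]dr+\int_{-a}^aG_s(s+a,w+t)\,dt.$$
The first term equals $R_aG_{ww}$ and the second equals $-R_aG_{ss}$. By (9),
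$$\partial_aS_aG=4R_aW.\tag{10}$$
Since $W\ge0$, the function $J$ is nondecreasing in each $a_i$.

### B.2 A Monotone Separating Function

**Lemma B.1.** There is a function $M(s,w)$, nondecreasing in $w$, such that $W_x\le M\le-W_y$ almost everywhere.

*Proof.* First let $w>0$. Then $x>y$ and $L:=\phi(y)/\phi(x)>1$. Put $\bar c=\max(c,1/c)$ and
$$M=h(x)h(y)\psi(y)\,\mathbf 1\{L>\bar c\}=h(y)\cdot\big[\psi(x)\psi(y)\big]\cdot\frac1{\phi(x)}\cdot\mathbf 1\{L>\bar c\}.$$
For fixed $s$, each of the four factors on the right is nonnegative and nondecreasing in $w>0$. For the second factor this is the log-convexity of $\psi$. For the others it follows from the monotonicity of $h$ and $\phi$. Thus $M$ is nonnegative and nondecreasing on $w>0$.

The ratio $L$ is strictly increasing in $w$, so the set $\{L=\bar c\}$ is null. Away from it, $h'\le0$ and $V\ge0$ give
$$W_x\le h(x)h(y)V_x,\qquad-W_y\ge-h(x)h(y)V_y.$$

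**Case 1: $L<\bar c$.** Here $V=(1-c)_+(\phi(x)+\phi(y))$, so $V_x\le0\le-V_y$.

**Case 2: $L>\bar c$.** Here $V=\phi(y)-c\phi(x)$, so
$$V_x=c\,\phi(x)h(x)\le\phi(y)h(y)=\psi(y)=-V_y.$$

In both cases $W_x\le M\le-W_y$.

Finally, extend $M$ to an odd function of $w$, which is still nondecreasing. Since $W$ is symmetric in $x$ and $y$, we have $W_x(s,-w)=W_y(s,w)$ and $W_y(s,-w)=W_x(s,w)$. The inequalities for negative $w$ follow. ∎

### B.3 The Schur–Ostrowski Inequality

Regard $J$ as a symmetric function of $(a_1^2,\dots,a_n^2)$. The criterion requires $p^{-1}\partial_{a_1}J\ge q^{-1}\partial_{a_2}J$ whenever $0<a_1=p<a_2=q$. By (10) and the positivity of the remaining operators, it suffices to prove that, at every $(s,w)$,
$$I:=(qR_pS_q-pR_qS_p)W\,(s,w)\ge0.$$

Let $s_0=s+p+q$, and let
$$\tau(t)=\big(\mathbf 1_{[-p,p]}*\mathbf 1_{[-q,q]}\big)(t)=\min\{2p,\ (p+q-|t|)_+\}.$$
Let $\chi_0$ and $\chi_1$ be the indicators of $\{|t|<q-p\}$ and $\{q-p<|t|<q+p\}$. Composing the operators gives
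$$R_pS_qW(s,w)=\int_0^\infty\!\!\int_{\mathbb R}\big[r\chi_1+\tau\big]\,W(s_0+r,w+t)\,dt\,dr,$$
$$R_qS_pW(s,w)=\int_0^\infty\!\!\int_{\mathbb R}\big[r(2\chi_0+\chi_1)+\tau\big]\,W(s_0+r,w+t)\,dt\,dr.$$

Let $\kappa$ be the odd function with
$$\kappa(t)=\min\{2pt,\ (q-p)(p+q-t)_+\}\qquad(t\ge0).$$
It is Lipschitz and compactly supported. It satisfies $-\kappa'=(q-p)\chi_1-2p\chi_0$ almost everywhere, and $|\kappa|\le(q-p)\tau$. Since $W\ge0$,
$$I=\int_0^\infty\!\!\int_{\mathbb R}\big[-r\kappa'+(q-p)\tau\big]W\,dt\,dr\ \ge\ \int_0^\infty\!\!\int_{\mathbb R}\big[-r\kappa'+|\kappa|\big]W\,dt\,dr,$$
where $W$ is evaluated at $(s_0+r,w+t)$.

Integrate the first term by parts in $t$ and the second by parts in $r$. This gives
$$I\ge\int_0^\infty r\int_{\mathbb R}\big[\kappa W_w-|\kappa|W_s\big]\,dt\,dr.$$
Pair $t$ with $-t$, and use $W_w-W_s=-2W_y$ and $W_w+W_s=2W_x$. Lemma B.1 then yields
$$\begin{aligned}I&\ge2\int_0^\infty\!\!\int_0^\infty r\,\kappa(t)\big[-W_y(s_0+r,w+t)-W_x(s_0+r,w-t)\big]\,dt\,dr\\&\ge2\int_0^\infty\!\!\int_0^\infty r\,\kappa(t)\big[M(s_0+r,w+t)-M(s_0+r,w-t)\big]\,dt\,dr\ \ge0.\end{aligned}$$
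This proves the theorem for compactly supported seeds.

### B.4 Arbitrary Seeds

Monotonicity and Schur-concavity are preserved under pointwise limits in $[0,\infty]$. For each $g$, it therefore suffices to approximate
$$D_c=\int\phi(x)f_c(L)\,dz,\qquad x=\|z\|_1,\quad y=\|z-g\|_1,\quad L=\phi(y)/\phi(x).$$
We do so in two steps. In each, $\phi_j$ and $L_j$ come from a restriction of $\nu$, with $\phi_j\uparrow\phi$ and $L_j\to L$ almost everywhere.

**Step 1: $\nu$ is supported in $(0,u_1]$.** Restrict it to $[1/j,u_1]$. Then $L_j\le e^{u_1\|g\|_1}$, and dominated convergence applies.

**Step 2: $\nu$ is arbitrary.** Restrict it to $(0,j]$. The function $e^{jx}\phi_j(x)$ is nondecreasing, while $e^{jx}(\phi-\phi_j)(x)$ is nonincreasing. Hence $\phi_j/\phi$ is nondecreasing. It follows that $L_j\le L$ when $y<x$, and clearly $L_j\le1$ when $y\ge x$. Therefore
$$\phi_j(x)f_c(L_j)\le\phi(x)\big(f_c(L)+f_c(1)\big).$$
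If $D_c<\infty$, dominated convergence applies. If $D_c=\infty$, Fatou's lemma gives convergence to $\infty$. ∎

## C Accounting Proofs

### C.1 Proofs of Theorem 4.4 and Corollary 5.1

Let $d'$ be $d$ with one extra record. Fix a step and a history, and let $g$ be the gradient of the extra record. The conditional output laws on $d'$ and $d$ arise from $P_g^\zeta$ and $P_0$ by the same post-processing: adding the independently sampled sum of the other gradients.

The reflection $z\mapsto g-z$ exchanges $P_g$ and $P_0$, so Lemma 4.2(d) applies. Together with Theorem 4.3 and Lemma 4.2(b), it gives
$$(P_0,P_g^\zeta)\preceq(P_g^\zeta,P_0)\preceq(P_{g^*}^\zeta,P_0).\tag{11}$$
Lemma 4.2(c) now gives the stated comparison in both orders.

The flat pair is attained when the extra record always has gradient $g^*$ and all other gradients vanish. Linear losses realize this. Equation (4) follows from Lemma 4.2(a) and the multiplicativity of $A_\lambda$ over products.

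For (5), expand the power in (4) binomially and use the independence of the coordinates. The bound for a general seed follows from (5) and the joint convexity of $A_\lambda$. ∎

### C.2 Proofs of Theorem 5.2 and Corollary 5.3

**Monotonicity.** Deleting the last coordinate maps the $(n+1)$-dimensional pair with shift $(g^*,0)$ to the $n$-dimensional flat pair. By post-processing and Theorem 4.3, the flat pairs increase with $n$ in the order $\preceq$. By Lemma 4.2(a,b), $\alpha_n(\lambda)$ is nondecreasing.

**Upper bound.** First fix $u$, put $\mu=Cu$, and let $L_n=dP_{g^*}/dP_0$. By (1), for real $\eta\neq\frac12$,
$$\mathbb E_{P_0}L_n^\eta=F(\mu/\sqrt n,\eta)^n\longrightarrow e^{\eta(\eta-1)\mu^2/2}.$$
Thus $\log L_n$ converges in law to $\mathcal N(-\mu^2/2,\mu^2)$, and the fourth moments of $L_n$ are bounded. Since $f_c(t)\le t^2/c$, uniform integrability gives
$$D_c(P_{g^*}\|P_0)\to D_c(\mathcal N(\mu,1)\|\mathcal N(0,1)).$$
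Monotonicity and Lemma 4.2(b) then show that, for a fixed inverse scale $u$ and every $n$,
$$(P_{g^*}^\zeta,P_0)\preceq\mathcal G_{Cu}.\tag{12}$$
For a general seed, Lemma 4.2(a) and joint convexity give $\alpha_n\le\alpha_\infty$.

**Lower bound.** Map an output $o$ to the statistic
$$\Big(\frac n{\|o\|_1},\ \frac1{\sqrt n}\sum_i\operatorname{sgn}o_i\Big).$$
Condition on $u$. Since $\|g^*\|_1=o(n)$, the first component tends to $u$ in probability under both $P_0$ and $P_{g^*}$. The signs are independent, with mean $0$ under $P_0$ and mean $1-e^{-Cu/\sqrt n}$ under $P_{g^*}$.

By the central limit theorem, the images of $(P_{g^*}^\zeta,P_0)$ converge weakly to the pair that reveals $u\sim\nu$ and then samples from $\mathcal G_{Cu}$. Their $T$-fold products converge as well.

Now $H_v(P\|Q)$ is the supremum of $\mathbb E_P\varphi-v\,\mathbb E_Q\varphi$ over continuous $\varphi$ with values in $[0,1]$. It is therefore weakly lower semicontinuous. Together with post-processing, this gives, for every real $\epsilon$,
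$$\liminf_{n\to\infty}\delta^*(\epsilon)\ge\mathbb E\,\delta^G_{\mathbf u}(\epsilon).\tag{13}$$
Taking $T=1$ and applying Fatou's lemma in (8) gives $\liminf_n\alpha_n\ge\alpha_\infty$.

**Finiteness.** For $\ell\ge0$,
$$\zeta^{\lambda+1}\ell^{\lambda+1}\le(1-\zeta+\zeta\ell)^{\lambda+1}\le1+\ell^{\lambda+1}.$$
The criterion follows because $A_\lambda(\mathcal N(\mu,1)\|\mathcal N(0,1))=e^{\lambda(\lambda+1)\mu^2/2}$.

**The corollary.** For integer $\lambda$,
$$e^{\alpha_\infty(\lambda)}=\sum_\eta\pi_\eta\,\mathbb E\,e^{\eta(\eta-1)C^2u^2/2}.$$
For $\eta\ge2$ the exponential is a strictly convex function of $1/u$, and $\pi_{\lambda+1}>0$. Jensen's inequality gives the unique minimizer. The minimum is $\alpha^G(\lambda;C/b)$, which is the accountant of Gaussian noise with standard deviation $b$. ∎

### C.3 Proof of Theorem 5.4

We first show that if $(P,Q)\preceq(P',Q')$ and the latter pair has profile $\delta$, then
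$$H_{e^\epsilon}(P\|Q)\le\tfrac{e^2}2\,\widehat\delta(\epsilon).\tag{14}$$
Fix $\lambda>0$ and let $K=\sup_xe^{\lambda(x-\epsilon)}\delta(x)$. Put $r=2/\lambda$ and $c=e^{\epsilon-r}$. By (3),
$$D_c(P\|Q)\le D_c(P'\|Q')\le Ke^{\lambda\epsilon}\int_c^\infty(v-c)v^{-2-\lambda}dv=\frac{e^2K}{\lambda(\lambda+1)}.$$
Convexity and nonnegativity give $f_c(t)\ge f_c'(e^\epsilon)(t-e^\epsilon)_+$. The inequality $\tanh(r/2)\le r/2$ is equivalent to $e^{-r}\ge(2-r)/(2+r)$, so
$$f_c'(e^\epsilon)=r+e^{-r}-1\ge\frac{r^2}{2+r}=\frac2{\lambda(\lambda+1)}.$$
Hence $H_{e^\epsilon}(P\|Q)\le e^2K/2$. Taking the infimum over $\lambda$ proves (14).

Theorem 4.4 and (14) give (6). The lower bound in (7) follows from (6) and (13).

For the upper bound in (7), condition on $\mathbf u$, which is independent of the data. By (11), (12) and Lemma 4.2(c), the conditional transcript pair is $\preceq\bigotimes_t\mathcal G_{Cu_t}$ in either order. Apply (14), and average over $\mathbf u$ using the joint convexity of $H_{e^\epsilon}$.

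Every profile satisfies $\delta(x)\le A_\lambda e^{-\lambda x}$. For the Gaussian product pair, $A_\lambda$ is finite and tends to $1$ as $\lambda\downarrow0$. Thus $\widehat{\delta^G_{\mathbf u}}(\epsilon)$ is at most $1$ and tends to $0$ as $\epsilon\to\infty$. Dominated convergence gives the same limit for its expectation.

If $\zeta=1$, then $\delta^G_{\mathbf u}(x)=\mathbb E(1-e^{x-X})_+$ for a Gaussian variable $X$. This is a convolution of log-concave functions, so it is log-concave. It is also positive and strictly decreasing. Choosing $-\lambda$ to be the slope of its logarithm at $\epsilon$ shows that it equals its envelope. ∎

### C.4 Proof of Proposition 6.1

**(a)** Let $\ell(x)=\log(1-\zeta+\zeta e^{x/b})$. Since $L^p$ norms converge to the essential supremum, as $\lambda\to\infty$ we have
$$\alpha_n(\lambda)/\lambda\to\ell(C\sqrt n),\qquad B_n(\lambda)/\lambda\to\sum_i\ell(x_i).$$
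The function $\ell$ is strictly convex with $\ell(0)=0$, and $\sum_ix_i=C\sqrt n$. For $n\ge2$ the first limit is therefore strictly larger.

**(b)** The first summand of (2) is finite by assumption. For $i\ge2$ we have $x_i\le(\sqrt2-1)C$, so the same assumption allows us to average the Taylor remainder in (1) over $u$. Since $\sum_\eta\pi_\eta\,\eta(\eta-1)=\lambda(\lambda+1)\zeta^2$, the $i$-th summand equals
$$\tfrac12\lambda(\lambda+1)\zeta^2\,\mathbb E[u^2]\,x_i^2+O(x_i^3).$$
Now sum over $i$, using $x_i^2=C^2/(4i)+O(i^{-2})$.

**(c)** The likelihood ratio at an output $o$ is
$$L(o)=\left(\frac{1+\theta\|o\|_1}{1+\theta\|o-g^*\|_1}\right)^{n+k}.$$
By the triangle inequality, $L\le(1+\theta C\sqrt n)^{n+k}$. The variable $1-\zeta+\zeta L$ obeys the same bound and has mean $1$ under $P_0$. This proves the upper bound.

For the lower bound, note that $e^{\alpha_n(\lambda)}\ge\zeta^{\lambda+1}\,\mathbb E\,L(z+g^*)^\lambda$. The variable $\theta\|z\|_1$ is distributed as $X_n/X_k$, a ratio of independent unit-scale Gamma variables with shapes $n$ and $k$. Since $k\ge1$, we have $\Pr[X_k\ge x]\ge e^{-x}$, so
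$$\Pr[\theta\|z\|_1\le1]\ge\mathbb E e^{-X_n}=2^{-n}.$$
On this event, $1+\theta\|z+g^*\|_1\ge\theta C\sqrt n$ and $1+\theta\|z\|_1\le2$. Hence $L(z+g^*)\ge(\theta C\sqrt n/2)^{n+k}$ there, and the lower bound follows. ∎
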